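# A Spectral Gap for Local Languages and Its Application to DNA Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove a limit on what a strictly $k$-testable language can express, and hence on every algorithm that learns such languages. Let $k\ge2$, and divide the transition matrix of the language by the alphabet size $q$. Then every eigenvalue after the first has modulus at most $1-1/k$, except that for odd $k$ we bound a negative eigenvalue only by $\sqrt{(k-1)/(k+1)}$. The value $1-1/k$ is attained when $k$ divides $q$, and is optimal up to $O(k^{-2}\log k)$ for every fixed $q\ge2$. The main step is a sharp trade-off between the growth rates of two languages with no common substring of a given length. For DNA, we show that enforcing a reading frame with window $k$, when all 64 triplets are available, costs a fraction $\Theta(1/k)$ of the growth rate. We also improve the general upper bound on the capacity of secondary structure avoidance codes, and disprove a conjecture of Chu, Wang, and Zhang for all sufficiently large odd stem lengths.

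**Index Terms**—Local languages, spectral gap, de Bruijn graph, reading frame, DNA sequence analysis.

## 1 Introduction

A language is strictly $k$-testable if membership is decided by checking the prefix, the suffix, and the interior substrings of length $k$ against three lists [11]. Yokomori and Kobayashi [18] gave an efficient algorithm for learning these languages from positive data, and used it to classify amino acid sequences. Their choice of hypotheses rests on Head's theorem that persistent splicing systems generate exactly the strictly locally testable languages [7]. They also noted that a window of $k$ amino acids gives a DNA language with window $3k$ which *contains* the coding sequences [18, Theorem 12].

Any refinement of that algorithm which keeps the window length still outputs a strictly $k$-testable language. We ask what such an output cannot express. A biological sequence carries information that persists along its whole length, such as its family, its reading frame, or its strand. A sliding window retains this information only if every fragment repeats it, and the repetition excludes many strings. The second eigenvalue of the transition matrix measures this effect. Two separated families contribute two Perron roots, and a reading frame contributes three eigenvalues of equal modulus.

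We first show that, after normalization by the alphabet size, the second eigenvalue has modulus at most

$$
r_k=\begin{cases}1-1/k & (k\ge2\text{ even}),\\[2pt] \sqrt{(k-1)/(k+1)} & (k\ge3\text{ odd}).\end{cases}
$$

No assumption is made on the number of forbidden strings, on their overlaps, or on connectivity. For even $k$, this is the best bound valid for all alphabets. For odd $k$, the best bound lies between $1-1/k$ and $r_k$, which differ by $O(k^{-2})$.

We then turn to DNA. Consider strictly $k$-testable languages that are *contained in* the set of strings of whole triplets. We show that the largest of them loses a fraction of the growth rate between $1.19/k$ and $2.20/k$, for large $k$. For strings that avoid reverse-complementary substrings of length $m$, we lower the general capacity bound $2-1/m$ of [12] to $2-\log_2(1+1/m)$. We also show that the construction conjectured to be optimal in [3] is not optimal for large odd $m$.

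Section 2 fixes notation. Section 3 proves the spectral gap and its sharpness, and Section 4 treats reading frames and strands. Section 5 discusses earlier work and the questions left open. One estimate is deferred to the Appendix.

## 2 Preliminaries

### 2.1 Languages and Their Transition Matrices

Let $\Sigma$ be an alphabet of $q\ge2$ letters. A language $L\subseteq\Sigma^k\Sigma^*$ is *strictly $k$-testable* with triple $(A,B,C)$, where $A,B,C\subseteq\Sigma^k$, if it consists of the strings whose first substring of length $k$ is in $A$, whose last is in $B$, and whose other substrings of length $k$ are in $C$. We do not require $k$ to be minimal. The *growth rate* of any language $L$ is

$$g(L)=\frac1q\limsup_{n\to\infty}|L\cap\Sigma^n|^{1/n}.$$

For $m\ge1$, a *window* is a string in $\Sigma^m$. Let $P$ be the matrix indexed by windows with $P(ax,xb)=1/q$ for $a,b\in\Sigma$ and $x\in\Sigma^{m-1}$, and with all other entries zero. It is the transition matrix of the chain $W_0,W_1,\dots$ which drops the first letter and appends a uniformly random letter. The matrix $P$ is doubly stochastic, and all entries of $P^m$ equal $q^{-m}$. Thus $P^m\psi$ is the constant $\overline\psi$, the average of the function $\psi$ over $\Sigma^m$.

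We write $\rho(M)$ for the spectral radius of $M$. For $U\subseteq\Sigma^m$, let $P_U$ be the principal submatrix of $P$ on $U$. Let $\mathrm{Loc}(U)$ be the set of strings of length at least $m$ all of whose windows are in $U$. Then $g(\mathrm{Loc}(U))=\rho(P_U)$.

For $k\ge2$ and $C\subseteq\Sigma^k$, put $m=k-1$. The *transition matrix* $T_C$ is obtained from $P$ by setting the entry $(ax,xb)$ to zero whenever $axb\notin C$. If $L$ has triple $(A,B,C)$, then

$$|L\cap\Sigma^n|=u^{\mathsf T}(qT_C)^{n-k-1}v\qquad(n\ge k+1),\tag{1}$$

where $u(x)=|\{a: ax\in A\}|$ and $v(x)=|\{b: xb\in B\}|$. We list the eigenvalues of $T_C$ with algebraic multiplicity, so that $\rho(T_C)=\lambda_1\ge|\lambda_2|\ge\cdots$.

### 2.2 Facts on Matrices

We use the following standard facts [8].

1. A nonnegative matrix $M$ has nonnegative left and right eigenvectors for $\rho(M)$. If $M$ is irreducible, they are positive and $\rho(M)$ is algebraically simple.
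2. If $M$ is nonnegative and $M\varphi\ge\lambda\varphi$ for a nonzero vector $\varphi\ge0$, then $\rho(M)\ge\lambda$.
3. The spectrum of $M$ is the union, with multiplicities, of the spectra of its *blocks*, the principal submatrices on the strongly connected components of its graph.
4. (Schur's inequality.) The eigenvalues $\mu_i$ of any square matrix $M$ satisfy $\sum_i|\mu_i|^2\le\sum_{x,y}|M(x,y)|^2$.

Vectors defined on a subset of $\Sigma^m$ are extended by zero.

## 3 The Spectral Gap of Local Languages

Positive, negative, and nonreal eigenvalues need separate arguments. We prepare these in turn, combine them, and then show that the result is sharp.

### 3.1 Two Separated Families

The first lemma says that the chain cannot avoid a set of large growth rate for long.

**LEMMA 1.** *Let $\beta>0$, and let $\psi_0,\dots,\psi_m$ be nonnegative functions on $\Sigma^m$ with $\beta\psi_j\le P\psi_{j+1}$ for $0\le j<m$. Let $W_0$ have any distribution, and let $\tau\ge1$ be a stopping time such that $\tau\le m$ whenever $\psi_0(W_m)>0$. Then*

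$$\overline{\psi_0}\le\sum_{j=1}^m\Pr(\tau=j)\,\beta^{-j}\,\overline{\psi_j}.$$

PROOF. The window $W_m$ is uniformly distributed. By the assumption on $\tau$ and the Markov property,

$$\overline{\psi_0}=\mathbb E\,\psi_0(W_m)=\sum_{j=1}^m\mathbb E\big[\mathbf 1_{\tau=j}\,(P^{m-j}\psi_0)(W_j)\big].\tag{2}$$

Iterating the hypothesis gives $\psi_0\le\beta^{-j}P^j\psi_j$. Hence $P^{m-j}\psi_0\le\beta^{-j}P^m\psi_j=\beta^{-j}\overline{\psi_j}$. □

**THEOREM 2.** *Let $m\ge1$, and let $U,V\subseteq\Sigma^m$ be disjoint. Put $\alpha=g(\mathrm{Loc}(U))$ and $\beta=g(\mathrm{Loc}(V))$. Then, with $0^0=1$,*

$$\sum_{j=0}^{m}\alpha^j\beta^{m-j}\le\sum_{j=0}^{m-1}\alpha^j\beta^{m-1-j}.\tag{3}$$

*In particular, $\alpha+\beta\le 2m/(m+1)$.*

PROOF. Both claims are trivial if $\alpha\beta=0$, so let $\alpha,\beta>0$. Take a nonnegative left eigenvector of $P_U$ for $\alpha$, with sum one, as the distribution of $W_0$. Let $\tau$ be the first $t\ge1$ with $W_t\notin U$. Then $\Pr(\tau>j)=\alpha^j$.

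Let $\psi$ be a nonnegative right eigenvector of $P_V$ for $\beta$, so that $\beta\psi\le P\psi$. If $\psi(W_m)>0$, then $W_m\in V$ and hence $\tau\le m$. Lemma 1, with all $\psi_j=\psi$, gives

$$1\le\sum_{j=1}^m(1-\alpha)\alpha^{j-1}\beta^{-j}.\tag{4}$$

Multiplying by $\beta^m$ and rearranging yields (3).

Let $Z$ be uniformly distributed between $\alpha$ and $\beta$. Then (3) reads $(m+1)\mathbb EZ^m\le m\,\mathbb EZ^{m-1}$. Since $\mathbb EZ^m\ge\mathbb EZ\cdot\mathbb EZ^{m-1}$, we obtain $(\alpha+\beta)/2=\mathbb EZ\le m/(m+1)$. □

*Note:* The bound on the sum holds for any two languages, regular or not, with no common substring of length $m$; take $U$ and $V$ to be their sets of windows. So if two families have growth rates at least $1-\varepsilon$ and every fragment of length $m$ tells them apart, then $m\ge1/\varepsilon-1$.

**EXAMPLE 1.** Split $\Sigma$ into nonempty parts $\Sigma_0$ and $\Sigma_1$, with $|\Sigma_0|=\alpha q$. Put $U=\Sigma_0^m$ and $V=\Sigma^m-U$. Then $g(\mathrm{Loc}(U))=\alpha$. Apart from a bounded suffix, the strings of $\mathrm{Loc}(V)$ are the concatenations of pieces from $\Sigma_0^{j-1}\Sigma_1$, $1\le j\le m$. Their growth rate $\beta$ therefore satisfies (4) with equality.

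Thus (3) is sharp at every rational $\alpha\in(0,1)$, over a suitable alphabet. For $\alpha=m/(m+1)$ we get $\beta=\alpha$. For instance, the DNA strings of length $n$ without the letter $\mathsf a$, and those with an $\mathsf a$ in every three consecutive positions, both number $\Theta(3^n)$.

### 3.2 Alternating Families

**LEMMA 3.** *Let $V_0,V_1\subseteq\Sigma^m$ be disjoint. Let $Q$ be obtained from $P$ by keeping only the entries from $V_0$ to $V_1$ and from $V_1$ to $V_0$. Then $\rho(Q)\le r_{m+1}$.*

PROOF. Assume $\rho=\rho(Q)>0$, and read all subscripts modulo 2. Let $\nu$ and $\psi$ be nonnegative left and right eigenvectors of $Q$ for $\rho$. Both vanish outside $V_0\cup V_1$. Neither vanishes identically on one of the two sets, since it would then vanish on the other.

Let $\nu_i>0$ be the sum of $\nu$ over $V_i$. Let $\psi_i$ be the restriction of $\psi$ to $V_{i+m+1}$, and put $R_i=\overline{\psi_i}>0$. We have $\rho\psi_i=Q\psi_{i+1}\le P\psi_{i+1}$, and averaging gives $\rho R_i\le R_{i+1}$.

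Fix $i$. Draw $W_0$ from $V_i$ with probabilities proportional to $\nu$, and let $\tau$ be the first $t\ge1$ with $W_t\notin V_{i+t}$. Then $\Pr(\tau>j)=\rho^j\nu_{i+j}/\nu_i$. If $\psi_i(W_m)>0$, then $W_m\notin V_{i+m}$, so $\tau\le m$. Lemma 1, applied to $\psi_i,\dots,\psi_{i+m}$, gives

$$\nu_iR_i\le\sum_{j=1}^m\Big(\frac{\nu_{i+j-1}}{\rho}-\nu_{i+j}\Big)R_{i+j}.$$

Put $w_t=\nu_tR_{t+1}/\rho$ and $u_t=\rho R_t/R_{t+1}$. Then $0<u_t\le1$, $u_0u_1=\rho^2$, and $\nu_tR_t=u_tw_t$. The inequality becomes

$$w_{i+m}\le\sum_{j=0}^m(1-u_{i+j})\,w_{i+j}.$$

Now choose $i$ so that $w_{i+m}=\max(w_0,w_1)$. It follows that $\sum_{j=0}^m u_{i+j}\le m$.

If $m$ is odd, this sum equals $\frac{m+1}2(u_0+u_1)\ge(m+1)\rho$, so $\rho\le m/(m+1)$. If $m=2h$, it equals $(h+1)u_i+hu_{i+1}\ge2\rho\sqrt{h(h+1)}$, so $\rho^2\le m/(m+2)$. □

### 3.3 Nonreal Eigenvalues

**LEMMA 4.** *For $k\ge2$, every nonreal eigenvalue $\lambda$ of $T_C$ satisfies $|\lambda|<1-1/k$.*

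PROOF. Put $m=k-1$. Let $S$ be a block of $T_C$, on the vertex set $\Omega$, which has $\lambda$ as an eigenvalue. Let $\alpha=\rho(S)$, and let $S\psi=\alpha\psi$ with $\psi>0$ on $\Omega$. The matrix

$$H(x,y)=S^m(x,y)\sqrt{\psi(y)/\psi(x)}$$

is similar to $S^m$. Since $0\le S^m(x,y)\le q^{-m}$,

$$\sum_{x,y}H(x,y)^2\le q^{-m}\sum_{x\in\Omega}\frac{(S^m\psi)(x)}{\psi(x)}=q^{-m}|\Omega|\,\alpha^m\le\alpha^m .$$

The numbers $\alpha,\lambda,\overline\lambda$ are three distinct eigenvalues of $S$. Schur's inequality for $H$ therefore gives $\alpha^{2m}+2|\lambda|^{2m}\le\alpha^m$. Consequently

$$|\lambda|^{2m}\le\frac{\alpha^m(1-\alpha^m)}2\le\frac18<e^{-2}<\Big(\frac m{m+1}\Big)^{2m}.\qquad\square$$

### 3.4 The Gap Theorem

**THEOREM 5.** *Let $k\ge2$, $C\subseteq\Sigma^k$, and $i\ge2$. Then $|\lambda_i|\le r_k$. Moreover, $|\lambda_i|\le1-1/k$ unless $k$ is odd and $\lambda_i$ is a negative real number.*

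PROOF. Put $m=k-1$ and $\lambda=\lambda_i$, and suppose that $|\lambda|>m/(m+1)$. By Lemma 4, $\lambda$ is real.

Distinct blocks of $T_C$ have disjoint vertex sets. By Theorem 2, at most one block has spectral radius above $m/(m+1)$. All eigenvalues of modulus above $m/(m+1)$, with their multiplicities, therefore come from a single block $S$. Since $\lambda_1$ is simple in $S$, we have $\lambda\ne\lambda_1$.

Let $\varphi$ be a real right eigenvector of $S$ for $\lambda$. It is orthogonal to the positive left eigenvector for $\lambda_1$. Hence the sets $V_0=\{\varphi>0\}$ and $V_1=\{\varphi<0\}$ are both nonempty. Write $\varphi=\varphi_+-\varphi_-$ for its positive and negative parts.

Suppose that $\lambda>0$. On $V_0$ we have $\lambda\varphi_+=S\varphi\le P_{V_0}\varphi_+$, so $\rho(P_{V_0})\ge\lambda$. The same argument for $-\varphi$ gives $\rho(P_{V_1})\ge\lambda$. This contradicts Theorem 2.

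Thus $\lambda<0$. Then $|\lambda|\varphi_+\le S\varphi_-$ on $V_0$, and $|\lambda|\varphi_-\le S\varphi_+$ on $V_1$. With $Q$ as in Lemma 3, this gives $Q|\varphi|\ge|\lambda||\varphi|$. Hence $|\lambda|\le\rho(Q)\le r_k$. For even $k$ this contradicts our supposition, so $k$ is odd. □

Combining Theorem 5 with (1) gives a statement about the language alone.

**COROLLARY 6.** *Let $L$ be strictly $k$-testable, $k\ge2$. The rational function $\sum_n|L\cap\Sigma^n|(z/q)^n$ has at most one pole, counted with multiplicity, in the disk $|z|<1/r_k$. There is a constant $c\ge0$ such that, for every $\varepsilon>0$,*

$$q^{-n}|L\cap\Sigma^n|=c\,\lambda_1^n+O\big((r_k+\varepsilon)^n\big).$$

Conversely, if the series of a target language has two poles in $|z|\le1/\sigma$, where $0<\sigma<1$, then no learner can identify it with a window $k\ge2$ smaller than $(1+\sigma^2)/(1-\sigma^2)$.

### 3.5 Sharpness

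Let $\Lambda(q,k)$ be the maximum of $|\lambda_2|$ over all $C\subseteq\Sigma^k$.

**THEOREM 7.**

1. *If $k\ge2$ divides $q$, then $\Lambda(q,k)\ge1-1/k$, with equality when $k$ is even.*
2. *For every fixed $q\ge2$, we have $\Lambda(q,k)=1-1/k+O(k^{-2}\log k)$ as $k\to\infty$.*

PROOF. The upper bounds follow from Theorem 5. Put $m=k-1$. Given disjoint $U,V\subseteq\Sigma^m$, let $C$ consist of the strings of length $k$ whose two windows are both in $U$ or both in $V$. Then $T_C$ is the direct sum of $P_U$, $P_V$, and a zero matrix, so $|\lambda_2|\ge\min(\rho(P_U),\rho(P_V))$. Statement 1 now follows from Example 1.

For Statement 2, we replace the letters of $\Sigma_1$ by short markers, as in Gilbert's construction [5]. Let $m$ be large, let $0,1$ be two letters, and put $\ell=\lceil2\log_qm\rceil$ and $s=\lceil\log_q(2\ell)\rceil$. Consider the strings $0^s1y1$ of length $\ell$ in which $y$ does not contain $0^s$. They are *non-overlapping*: no nonempty proper prefix of one is a suffix of one. Their density in $\Sigma^\ell$ is at least

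$$q^{-s-2}(1-\ell q^{-s})\ge\frac1{4q^3\ell}\ge\frac1m .$$

Put $a=1-1/m$. Choose a subset $M$ of these strings whose density $p$ is the largest multiple of $q^{-\ell}$ not exceeding $(1-a)a^{\ell-1}$. Then $p=(1-O(\ell/m))/m$. Let $V$ be the set of windows containing a member of $M$, and let $U=\Sigma^m-V$.

Let $f(n)$ be the fraction of strings of length $n$ that avoid $M$. Then $f(n)=1$ for $n<\ell$. Since $M$ is non-overlapping,

$$f(n)=f(n-1)-p\,f(n-\ell)\qquad(n\ge\ell).\tag{5}$$

We claim that $f(n)\ge af(n-1)$ for all $n\ge1$. This is clear for $n<\ell$. For $n\ge\ell$, induction gives $f(n-\ell)\le a^{1-\ell}f(n-1)$, and (5) proves the claim. Hence $f(n)\ge a^n$ and $\rho(P_U)\ge a$.

Put $N=m-2\ell+2$. Concatenate pieces $xy$, where $x\in M$ and $y$ is a string of length less than $N$ that avoids $M$, and finish with one more marker. The only occurrences of markers are the displayed ones, so the factorization is unique. Consecutive markers start at most $m-\ell+1$ positions apart, so every window is in $V$. Therefore $\rho(P_V)\ge b$ whenever

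$$\sum_{n=0}^{N-1}p\,f(n)\,b^{-n-\ell}\ge1 .$$

For $b=ae^{-\delta}$ with $\delta\ge0$, the sum is at least $pN(1+\delta(N-1)/2)$. Since $pN=1-O(\ell/m)$, some $\delta=O(\ell/m^2)$ suffices. Both spectral radii are thus at least $1-1/k-O(k^{-2}\log k)$. □

*Note:* The extremal value also appears in the string counts. Let $|\Sigma_1|=q/k$, and forbid the non-overlapping set $\Sigma_0^{k-1}\Sigma_1$, which has density $p=(k-1)^{k-1}/k^k$. By (5), $\sum_nf(n)z^n=1/(1-z+pz^k)$, and this has a double pole at $z=k/(k-1)$. For even $k$, the disk in Corollary 6 therefore cannot be enlarged.

## 4 Applying the Bounds to DNA Sequences

In this section, $\Sigma=\{\mathsf a,\mathsf c,\mathsf g,\mathsf t\}$. The *reverse complement* $\mathrm{rc}(x)$ is obtained by reversing $x$ and exchanging $\mathsf a\leftrightarrow\mathsf t$ and $\mathsf c\leftrightarrow\mathsf g$. A language is *in frame* if the length of each of its strings is divisible by 3.

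### 4.1 A Construction by Minimizers

We store the strand or the frame in a short substring of each window, selected by the minimizer rule of [14], [15].

**LEMMA 8.** *As $m\to\infty$, there exist*

1. *sets $V\subseteq\Sigma^m$ with $V\cap\mathrm{rc}(V)=\emptyset$ and $g(\mathrm{Loc}(V))\ge2^{-(2+o(1))/m}$, and*
2. *in-frame strictly $(m+1)$-testable languages $L$ with $g(L)\ge3^{-(2+o(1))/m}$.*

PROOF. Let $n=3m^3$, and choose an odd $\ell=O(\log m)$ with $4^{\ell/3}\ge2n^2$. The *tag* of $y\in\Sigma^\ell$ is the set $\{y,\mathrm{rc}(y)\}$, which has two elements because $\ell$ is odd. Call a cyclic string, with positions in $\mathbb Z_n$, *generic* if the tags at its $n$ positions are distinct.

At least half of the $4^n$ cyclic strings are generic. Indeed, equal tags at two given positions require one of two systems of $\ell$ equations between letters. In either system, a position occurs in at most two equations. So at least $\ell/3$ equations involve pairwise disjoint sets of positions, and each holds with probability at most $1/4$. A union bound gives failure probability at most $n^24^{-\ell/3}\le1/2$.

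Order all tags uniformly at random. A window has $w=m-\ell+1$ tag positions. If its least tag occurs exactly once, call that occurrence its *anchor*. In a generic cyclic string, two consecutive windows have different anchors exactly when the least of their $w+1$ tags is the first or the last. The number $N$ of positions that serve as anchors therefore satisfies $\mathbb EN\le2n/(w+1)$.

For Statement 1, choose a preferred element of each tag, independently and uniformly. Let $V$ be the set of windows that have an anchor and show the preferred element there. Then $V\cap\mathrm{rc}(V)=\emptyset$. A generic cyclic string has all its windows in $V$ with probability $\mathbb E2^{-N}$, which is at least $2^{-2n/(w+1)}$ by Jensen's inequality. The fraction of cyclic strings with all windows in $V$ is $\operatorname{tr}P_V^n$. Hence, for some choice of the order and the preferences,

$$\tfrac12\,2^{-2n/(w+1)}\le\operatorname{tr}P_V^n\le4^m\rho(P_V)^n .$$

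Taking $n$th roots proves Statement 1.

For Statement 2, give each tag an independent uniform label in $\mathbb Z_3$. If a window has an anchor with label $e$, starting $d$ positions after the start of the window, define its *phase* to be $e-d\in\mathbb Z_3$. Let $C\subseteq\Sigma^{m+1}$ consist of the strings whose two windows both have phases, the second being the first plus one.

In a generic cyclic string, all anchors have labels equal to their positions modulo 3 with probability $\mathbb E3^{-N}$. In that event, all substrings of length $m+1$ are in $C$. The same trace argument gives a choice with $\rho(T_C)\ge3^{-(2+o(1))/m}$.

Let $A$ consist of the members of $C$ whose first window has phase $0$, and $B$ of those whose last window has phase $-m$. The language $L$ with triple $(A,B,C)$ is in frame. Every long string of $\mathrm{Loc}(C)$ enters $L$ after at most two letters are deleted at each end, so $g(L)=\rho(T_C)$. □

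### 4.2 Reading Frames

Let $\gamma_k$ be the largest growth rate of an in-frame strictly $k$-testable language. The coding sequences of any protein family are in frame, so $\gamma_k$ bounds the growth of every strictly $k$-testable language consisting only of such sequences. The definition allows all 64 triplets, and our lower bound on $\gamma_k$ does not exclude stop codons.

**THEOREM 9.** *As $k\to\infty$,*

$$\frac{\ln2+\frac12-o(1)}k\le1-\gamma_k\le\frac{2\ln3+o(1)}k .$$

PROOF. The right inequality follows from Lemma 8. For the left one, let $L$ be in frame, with triple $(A,B,C)$ and $g(L)>0$, and put $m=k-1$.

By (1), $g(L)=\rho(S)$ for a block $S$ of $T_C$ whose vertices lie on walks from the support of $u$ to the support of $v$. Any closed walk of $S$ can be inserted in such a walk, so its length is divisible by 3. The vertices of $S$ therefore split into classes $\Omega_0,\Omega_1,\Omega_2$, with all edges going from $\Omega_i$ to $\Omega_{i+1 \bmod 3}$.

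Now regard triplets as letters of $\Gamma=\Sigma^3$, and put $d=\lceil m/3\rceil$. Let $U_i\subseteq\Gamma^d$ consist of the strings whose first $m$ nucleotides form a member of $\Omega_i$. These three sets are disjoint. The walks of $S$ starting in $\Omega_i$ show that each $\mathrm{Loc}(U_i)$ has growth rate at least $\beta=g(L)^3$ over $\Gamma$. From here on, $P$ and $W_t$ refer to windows in $\Gamma^d$.

For $i=1,2$, take a nonnegative right eigenvector $\psi^{(i)}$ of $P_{U_i}$ for its spectral radius, with average one. Then $\beta\psi^{(i)}\le P\psi^{(i)}$, and so $\psi^{(i)}\le\beta^{-d}$. The sum $\psi=\psi^{(1)}+\psi^{(2)}$ has average 2. Since the supports are disjoint, it still satisfies $\psi\le\beta^{-d}$. Hence

$$P^{d-j}\psi\le\min(2\beta^{-j},\beta^{-d})\qquad(1\le j\le d).$$

Start the chain from a nonnegative left eigenvector of $P_{U_0}$ for $\alpha=\rho(P_{U_0})\ge\beta$. Stop it when it leaves $U_0$, and also stop it independently with probability $1-\beta/\alpha$ at each step. The stopping time satisfies $\Pr(\tau>j)=\beta^j$, and $\psi(W_d)>0$ implies $\tau\le d$. By (2), for every integer $0\le s\le d$,

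$$2\le\sum_{j=1}^d(1-\beta)\beta^{j-1}\min(2\beta^{-j},\beta^{-d})\le2s(\beta^{-1}-1)+\beta^{s-d}-1 .$$

Fix $c$ with $\ln2<c<\ln2+\frac12$, and take $s=\lfloor d(1-(\ln2)/c)\rfloor$. If $\beta\ge e^{-c/d}$, the last expression is at most $2(c-\ln2)+1+o(1)$, which is less than 2 for large $d$. Thus $g(L)<e^{-c/(3d)}$ for all large $k$. Since $3d=k+O(1)$ and $c$ is arbitrary, the left inequality follows. □

### 4.3 Strands and Secondary Structure

If $V\cap\mathrm{rc}(V)=\emptyset$, every window of a string in $\mathrm{Loc}(V)$ reveals the strand from which it was read. Define

$$c_m=2+\log_2\max\{g(\mathrm{Loc}(V)) : V\subseteq\Sigma^m,\ V\cap\mathrm{rc}(V)=\emptyset\}.$$

By [3, Theorem 6], $c_m$ is the capacity, in bits per nucleotide, of the strings with no two disjoint reverse-complementary substrings of length $m$. Sets of such strings are called *secondary structure avoidance codes* with stem length $m$.

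For odd $m$, let $D_m$ be the set of windows in which more than half of the letters are $\mathsf t$ or $\mathsf c$. Conjecture 1 of [3] asserts that $D_m$ attains the maximum above.

**THEOREM 10.**

1. *For every $m\ge2$, we have $c_m\le2-\log_2(1+1/m)$.*
2. *As $m\to\infty$, we have $c_m\ge2-(2+o(1))/m$.*
3. *For all sufficiently large odd $m$, the set $D_m$ does not attain $c_m$.*

PROOF. The languages $\mathrm{Loc}(V)$ and $\mathrm{Loc}(\mathrm{rc}(V))$ have the same growth rate. If $V$ and $\mathrm{rc}(V)$ are disjoint, Theorem 2 bounds this rate by $m/(m+1)$, which proves Statement 1.

Lemma 8 gives sets $V$ with $g(\mathrm{Loc}(V))^m\ge1/4-o(1)$, which proves Statement 2. Lemma 11 in the Appendix shows that $g(\mathrm{Loc}(D_m))^m<0.23$ for large odd $m$, and Statement 3 follows. □

Table 1 compares Statement 1 with the earlier bounds.

**TABLE 1. Bounds on $c_m$**

| $m$ | 5 | 7 | 9 | 11 |
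|---|---|---|---|---|
| Rate of $D_m$ [3] | 1.6980 | 1.7698 | 1.8131 | 1.8423 |
| Upper bound, Theorem 10 | 1.7370 | 1.8074 | 1.8480 | 1.8745 |
| Upper bound of [12] | 1.8000 | 1.8572 | 1.8889 | 1.9091 |

## 5 Discussion

### 5.1 Related Works

Guibas and Odlyzko [6] express the generating function of the strings avoiding given patterns in terms of the overlaps of those patterns. Lind [10] estimates the change in the Perron root when one long string is forbidden. Lemma 1 adapts the device, used in [6], of appending a pattern and splitting at its first occurrence. Here an eigenvector of a whole language takes the place of the pattern. We know of no earlier sharp bound on the second eigenvalue that is uniform over all forbidden sets of length $k$.

The trinomial $1-z+pz^k$ and the set $\Sigma_0^{k-1}\Sigma_1$ are familiar from Levenshtein's bound on non-overlapping codes and its extremal examples [1], [9]. Zakharov [19] bounds the densities of two sets of strings with no suffix-prefix overlap. These results concern the sizes of sets whose overlaps are prohibited. Theorems 2 and 5 concern growth rates and eigenvalues, and allow arbitrary overlaps.

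For two disjoint sets of windows, counting gives $\alpha^m+\beta^m\le1$. This is the source of the bound $2-1/m$ in [12], and it yields a gap of about $(\ln2)/m$ where the true value is $1/(m+1)$. For $m=2$ and symmetric sets, Theorem 2 says that the spectral radii of a graph on $q$ vertices and its complement sum to at most $4q/3$. This case is known: Terpai [17] proved the bound $4q/3-1$, settling a conjecture of Nikiforov, and Cheng and Weng [2] determined the extremal graphs. Theorem 2 gives the sharp leading constant for every window length.

Splitting an eigenvector by sign is the standard nodal domain argument. Lemma 4 carries the usual sum-of-squares bound for graph eigenvalues (see [13]) over to nonsymmetric matrices by a diagonal scaling. The anchor density $2/(w+1)$ in Lemma 8 is from [14], [15]. The reduction to nonintersecting paths in the Appendix follows Shepp's treatment of moving sums of Brownian motion [16].

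### 5.2 Concluding Remarks

We have determined the best bound, over all alphabets, on the second eigenvalue of a strictly $k$-testable language for even $k$. For every fixed alphabet, we have determined the extremal value up to $O(k^{-2}\log k)$. These limits apply to every conjecture of the algorithm in [18], whatever sample it receives.

Our results fall short of exactness in two places. For odd $k$, we have not excluded a negative eigenvalue with modulus between $1-1/k$ and $\sqrt{(k-1)/(k+1)}$. For reading frames and strands, we have found the order of the loss but not its leading constant. The construction of Lemma 8 is also probabilistic, and we have not found the least $m$ at which $D_m$ fails to be optimal.

## Appendix

We use the FKG inequality [4] in the following form: under the uniform distribution on a finite distributive lattice, an increasing event $E$ and a decreasing event $F$ satisfy $\Pr(E\cap F)\le\Pr(E)\Pr(F)$.

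**LEMMA 11.** *For all sufficiently large odd $m$, we have $g(\mathrm{Loc}(D_m))^m<0.23$.*

PROOF. Replace $\mathsf t,\mathsf c$ by $+1$ and $\mathsf a,\mathsf g$ by $-1$. Cut a uniformly random string of length $Nm$, $N\ge2$, into $N$ segments of length $m$. Let $S_j(t)$ be the sum of the first $t$ signs of segment $j$, and put $\xi_j=S_j(m)$. The string is in $\mathrm{Loc}(D_m)$ exactly when all the events

$$E_j:\quad \xi_j-S_j(t)+S_{j+1}(t)>0\ \text{ for }0\le t\le m\qquad(1\le j<N)$$

hold. Put $\kappa(a,b)=\Pr(E_1\mid\xi_1=a,\ \xi_2=b)$.

Condition on all the $\xi_j$. The paths $S_j$ are then independent, and each is uniform on a distributive lattice under the pointwise order. Reverse this order for odd $j$. In the product lattice, $E_j$ is increasing for odd $j$ and decreasing for even $j$. Events of the same parity are independent, so the FKG inequality gives

$$\Pr\Big(\bigcap_jE_j\ \Big|\ \xi_1,\dots,\xi_N\Big)\le\prod_j\kappa(\xi_j,\xi_{j+1}).$$

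Take expectations, and apply the Cauchy–Schwarz inequality to the products over odd and over even $j$. The result is at most $(\mathbb E\,\kappa(\xi_1,\xi_2)^2)^{(N-1)/2}$. Letting $N\to\infty$, we obtain

$$g(\mathrm{Loc}(D_m))^{2m}\le\mathbb E\,\kappa(\xi_1,\xi_2)^2.\tag{6}$$

Clearly $\kappa(a,b)=0$ unless $a,b>0$. For positive odd $a$ and $b$, the quantity $a-S_1(t)+S_2(t)$ is odd and changes by $0$ or $\pm2$ at each step. So $E_1$ fails exactly when this quantity reaches $-1$. Exchange the steps of the two paths after the first such time. This maps the failing pairs bijectively onto all pairs with sums $a+b+1$ and $-1$, since for each of those pairs the quantity ends at $-b-2$ and must pass through $-1$. Writing $B(s)=\binom m{(m+s)/2}$, we get

$$\kappa(a,b)=1-\frac{B(a+b+1)\,B(-1)}{B(a)\,B(b)} .$$

By the local limit theorem, $\kappa(a,b)\to1-e^{-xy}$ when $a/\sqrt m\to x>0$ and $b/\sqrt m\to y>0$. Since $0\le\kappa\le1$, the central limit theorem shows that the right side of (6) tends to

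$$\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty(1-e^{-xy})^2e^{-(x^2+y^2)/2}\,dx\,dy=\frac{I(0)-2I(1)+I(2)}{2\pi}.$$

Here the substitution $y=ux$ gives

$$I(t)=\int_0^\infty\!\!\int_0^\infty e^{-txy-(x^2+y^2)/2}\,dx\,dy=\int_0^\infty\frac{du}{1+2tu+u^2}.$$

We have $I(0)=\pi/2$, $I(1)=1$, and $I(2)=\ln(2+\sqrt3)/\sqrt3$. The limit is therefore $0.05270\ldots$, which is less than $0.23^2=0.0529$. □
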